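# Last-Iterate Convergence with Optimism and without Perturbation in Solving Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the reward transformation (RT) framework, predictive CFR⁺ (PCFR⁺) is known to converge in the last iterate, for any initialization and step size, to the Nash equilibrium (NE) of a regularized extensive-form game (EFG) in which every action has probability at least $\gamma>0$. We show that this perturbation is unnecessary. The same algorithm, RTPCFR⁺, converges for $\gamma=0$, and its squared errors have a sum bounded independently of $\gamma$. For nonzero initial regrets and a small step size, the convergence is linear. We then remove the bias caused by regularization. If the reference strategy moves toward recent iterates on a fixed schedule, the iterates converge to a single exact NE of the original game. This holds in every two-player zero-sum EFG with perfect recall, for any initialization, step size and constant regularization weight. The main tool is a new property of predictive regret matching⁺: its expected payoff is stable, although its strategy is not.

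## 1. Introduction

Extensive-form games (EFGs) describe sequential decisions under imperfect information. Large zero-sum EFGs are usually solved by counterfactual regret minimization (CFR) (Zinkevich et al., 2007) or its variants CFR⁺ (Tammelin, 2014) and PCFR⁺ (Farina et al., 2021). These methods need no step-size tuning. Their classical guarantees concern the average strategy, and the current strategy may fail to converge (Lee et al., 2021; Cai et al., 2025).

The reward transformation (RT) framework restores convergence by changing the game. A regularizer of weight $\mu$ pulls the players toward a reference strategy, and a perturbation gives every action probability at least $\gamma$. Meng et al. (2025) proved that CFR⁺ converges to the NE of the changed game. Anonymous (2026, Thm 5.1), the starting point of this work, proved the same for PCFR⁺, for any initialization, any step size and any $\gamma,\mu>0$.

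Two restrictions remain. First, both proofs use a Lipschitz constant of order $\gamma^{-H}$, where $H$ is the depth, and give nothing at $\gamma=0$. Second, the limit solves the changed game, so an NE of the original game is obtained only as a limit of limits. This leads to the question: *can a single run of RTPCFR⁺, without perturbation and with an arbitrary step size, converge to an exact NE of every zero-sum EFG?*

We show that it can. **Our contributions** are four-fold.

1. RTPCFR⁺ converges to the regularized NE for all $\gamma\ge0$, with an explicit bound that does not involve $\gamma$ (Theorem 5.1). RTCFR⁺ also converges at $\gamma=0$ (Theorem 5.2).
2. The rate is linear for nonzero initial regrets and small step sizes (Theorem 5.4). No last-iterate rate holds uniformly over bounded initializations (Proposition 5.5).
3. The regret of unmodified PCFR⁺ is bounded by the variation of its losses alone (Theorem 5.6).
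4. With a moving reference, constant $\mu$ and $\gamma=0$, the whole sequence of iterates converges to one NE of the original EFG, with square-summable duality gaps (Theorem 6.1).

## 2. Related Work

**Last-Iterate Convergence in Regularized EFGs.** Pérolat et al. (2021) introduced RT for imperfect-information games. Liu et al. (2023) analyze Reg-CFR, which uses mirror descent at each information set. They obtain last-iterate convergence for $\gamma>0$ and a best-iterate bound for $\gamma=0$. The closest results to ours are the two theorems for $\gamma>0$ cited above. Ren et al. (2025) adapt the RT parameters online, and their argument for reaching an original NE assumes exactly solved subproblems.

**Last-Iterate Convergence in Original Games.** Optimistic mirror descent on the sequence form converges for small step sizes, in some cases linearly (Lee et al., 2021). In matrix games, convergence is known for several modifications of regret matching⁺ (Cai et al., 2025; Li & Huang, 2026; Nguyen et al., 2026). For EFGs, Zhang et al. (2025) and Sullins & Kash (2026) change the local learner so that its regret norm never decreases. They obtain constant regret, and the latter prove convergence to the set of NEs. Both assume a *full-reach* NE, one in which no player's own strategy avoids any of her information sets. We make no such assumption and keep the local learner of PCFR⁺.

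**Moving References.** Updating the reference during play is an established idea (Pérolat et al., 2021; Abe et al., 2024; Savcı, 2026), related to negative momentum (Fang et al., 2025). Yu & Zhao (2026, Prop. 2) show that adding $\mu(x^t-x^{t-1})$ to the loss creates a negative movement term in the regret. Our Eq. (23) is a version of this observation for epochs.

## 3. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $[\cdot]^+$ for the coordinatewise positive part.

### 3.1. Imperfect-Information Extensive-Form Games

Consider a finite two-player zero-sum EFG with perfect recall. Let $\mathcal I$ contain the information sets (infosets) of both players. Infoset $I$ has action set $A(I)$ and parent sequence $p_I$. The infosets of the same player that immediately follow the sequence $(I,a)$ form the set $C(I,a)$. Let $n=\max_I|A(I)|$, let $N$ be the number of sequences $(I,a)$, and let $H$ be the largest number of moves by one player on a path. For $x\in\mathbb R^N$, $x_I$ is the block at $I$.

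**Strategies.** Fix $\gamma\in[0,1/n)$ and put $\alpha_I=\gamma|A(I)|$. A family $\sigma=(\sigma_I)$ of distributions generates the behavioral and sequence-form profiles
$$\hat\sigma_I=(1-\alpha_I)\sigma_I+\gamma\mathbf 1,\qquad x(I,a)=x(p_I)\hat\sigma_I(a),$$
where $x(\emptyset)=1$. These profiles $x=(x_0,x_1)$ form a polytope $\mathcal X^\gamma$. The original game has strategy space $\mathcal X=\mathcal X^0$. With $D=\sqrt N$, we have $\|x\|\le D$ and $\|x-y\|\le D$ on $\mathcal X$.

**Nash equilibrium.** The game is $\min_{x_0}\max_{x_1}x_0^\top\mathbf Ax_1$. Let $F(x)=(\mathbf Ax_1,-\mathbf A^\top x_0)$, with the coordinates of the empty sequences omitted. This map is affine and satisfies $\langle F(x)-F(y),x-y\rangle=0$. Let $L$ be its Lipschitz constant and $P=\max_{\mathcal X}\|F\|$. The duality gap is
$$\operatorname{Gap}_\gamma(x)=\max_{y\in\mathcal X^\gamma}\langle F(x),x-y\rangle .\tag{1}$$
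It vanishes exactly at the NEs on $\mathcal X^\gamma$. If $y$ is such an NE, then $\langle F(x),x-y\rangle\ge0$ for all $x\in\mathcal X^\gamma$.

### 3.2. Counterfactual Regret Minimization

Given a loss $\ell\in\mathbb R^N$ and a family $\sigma$, the counterfactual values and instantaneous regrets are
$$v_I(a)=-\ell(I,a)+\sum_{J\in C(I,a)}\langle v_J,\hat\sigma_J\rangle,\qquad m_I=v_I-\langle v_I,\sigma_I\rangle\mathbf 1 .\tag{2}$$
In particular, $\langle m_I,\sigma_I\rangle=0$.

## 4. Optimization Objective

For $\mu>0$ and a reference $r\in\mathcal X$, the regularized EFG on $\mathcal X^\gamma$ is
$$\min_{x_0}\max_{x_1}\ x_0^\top\mathbf Ax_1+\frac\mu2\|x_0-r_0\|^2-\frac\mu2\|x_1-r_1\|^2 .\tag{3}$$
Its loss is $F_r(x)=F(x)+\mu(x-r)$, which is $(L+\mu)$-Lipschitz and $\mu$-strongly monotone. Hence it has a unique NE $x^*$ in sequence form, and
$$\langle F_r(x),x-x^*\rangle\ge\mu\|x-x^*\|^2\qquad(x\in\mathcal X^\gamma).\tag{4}$$

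**The difficulty at $\gamma=0$.** Earlier proofs bound changes in $m$ by changes in $x$. Without perturbation, $m$ is not even a function of $x$. Play below an unused action is invisible in $x$, but it determines the value of that action. We therefore control $m$ along the trajectory of the algorithm.

## 5. Convergence Analysis of RTPCFR⁺

Take initial cumulative regrets $\hat\theta^0\ge0$, a step size $\eta>0$ and any first strategy $\sigma^1$. We divide all regret vectors by $\eta$, which does not change the strategies, and so start from $R^0=\hat\theta^0/\eta$. At iteration $t\ge1$, PCFR⁺ plays the profile $x^t$ generated by $\sigma^t$, receives $\ell^t$, computes $m^t$ by Eq. (2), and sets
$$R^t=[R^{t-1}+m^t]^+,\qquad\theta^{t+1}=[R^t+m^t]^+,\qquad\sigma_I^{t+1}=\frac{\theta_I^{t+1}}{\|\theta_I^{t+1}\|_1}.\tag{5}$$
If $\theta_I^{t+1}=0$, it keeps $\sigma_I^{t+1}=\sigma_I^t$ (see Remark A.4). With $\ell^t=F_r(x^t)$, this is RTPCFR⁺ as in Anonymous (2026, Eq. (8)). Using $\theta^{t+1}=R^t$ instead gives RTCFR⁺.

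Our bounds use the following constants, none of which depends on $\gamma$:
$$K=30000\,n,\quad\kappa=2\sqrt{n|\mathcal I|}\,K^H,\quad b=\|R^0\|+\kappa(P+\mu D),\quad c=\kappa(L+\mu).\tag{6}$$

### 5.1. Invariant Last-Iterate Convergence without Perturbation

**Theorem 5.1.** *Let $\gamma\in[0,1/n)$, $\mu>0$ and $r\in\mathcal X$. For any initialization and step size, the iterates of RTPCFR⁺ converge to $x^*$, and*
$$\sum_{t=1}^\infty\|x^t-x^*\|^2\le\frac{2Db}{\mu}+\frac{4c^2D^2}{\mu^2}.$$

A separate argument covers the non-predictive algorithm.

**Theorem 5.2.** *Under the same assumptions, RTCFR⁺ satisfies $\sum_t\|x^t-x^*\|^2<\infty$.*

*Remark 5.3.* For $\gamma>0$, the proofs of Meng et al. (2025) and Anonymous (2026) also give finite sums, but their bounds grow like $\gamma^{-2H}$. The bound of Theorem 5.1 stays fixed as $\gamma$ decreases and holds at $\gamma=0$. Like theirs, it is exponential in $H$. We have not optimized $K$.

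### 5.2. Last-Iterate Convergence Rates

**Theorem 5.4.** *Fix the game, $\gamma\in[0,1/n)$, $\mu>0$, $r$, and an initialization with $\hat\theta^0_I\ne0$ for every $I$. There are $\eta_0,c_0>0$ such that every run of RTPCFR⁺ with $\eta\le\eta_0$ satisfies*
$$\|x^t-x^*\|=O\big(e^{-c_0\eta t}\big)\qquad(t\to\infty).$$
*The implied constant may depend on the run.*

The theorem needs neither full reach nor strict complementarity. The next result explains why the explicit bound in Theorem 5.1 concerns a sum of errors.

**Proposition 5.5.** *For each $\gamma\in[0,1/2)$ there is a regularized $2\times2$ game with the following property. For every $T$, some run of RTPCFR⁺ with $\|R^0\|\le1$ has $\|x^t-x^*\|\ge(1-2\gamma)/20$ at some $t\ge T$.*

### 5.3. A Loss-Variation Regret Bound for PCFR⁺

**Theorem 5.6.** *Run PCFR⁺ with $\gamma\in[0,1/n)$ on arbitrary losses. Put $\ell^0=m^0=0$ and $V_T=\sum_{t=1}^T\|\ell^t-\ell^{t-1}\|^2$. For all $T\ge1$ and $y\in\mathcal X^\gamma$:*

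1. $\sum_{t=1}^T\|m^t-m^{t-1}\|^2\le\kappa^2V_T$;
2. $\|R^T\|^2+\sum_{t=1}^{T-1}\|\theta^{t+1}-R^t\|^2\le\big(\|R^0\|+\kappa\sqrt{V_T}\big)^2$;
3. $\sum_{t=1}^T\langle\ell^t,x^t-y\rangle\le D\big(\|R^0\|+\kappa\sqrt{V_T}\big)$.

*Remark 5.7.* The bounds of Farina et al. (2021) and Anonymous (2026, Thm 5.3) involve the variation of $m^t$. That quantity depends on the learner's own strategies, which can jump under tiny changes of the losses (Farina et al., 2023). Part 1 shows that it is nevertheless controlled by the losses. Informally, the learner can jump only between actions of nearly equal value.

## 6. Convergence Analysis of RTPCFR⁺ with a Moving Reference

Fix an integer epoch length $T_u\ge1$, a weight $\beta\in(0,1]$ and $r^{(0)}\in\mathcal X$. Epoch $j\ge0$ consists of the iterations $jT_u<t\le(j+1)T_u$. We run Eq. (5) without resets, using
$$\ell^t=F(x^t)+\mu\big(x^t-r^{(j)}\big),\qquad r^{(j+1)}=(1-\beta)r^{(j)}+\frac{\beta}{T_u}\sum_{t\in\text{epoch }j}x^t .\tag{7}$$
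For $T_u=\beta=1$, the reference is simply the previous iterate. Put
$$\tau=\frac{T_u}{\beta},\qquad\bar E=\frac{4Db}{\mu}+2\tau D^2+\frac{36c^2D^2}{\mu^2},\qquad B=b+3c\sqrt{\bar E}.$$

### 6.1. Invariant Last-Iterate Convergence in the Original EFG

**Theorem 6.1.** *Let $\gamma\in[0,1/n)$ and $\mu>0$. For any initialization, step size, $T_u$ and $\beta$, the iterates of Eqs. (5) and (7) converge to a single NE of the unregularized game on $\mathcal X^\gamma$, and*
$$\sum_{t=1}^\infty\operatorname{Gap}_\gamma(x^t)^2\le D^2\big(B+\mu\sqrt{\bar E}\big)^2 .$$
*In particular, for $\gamma=0$ the limit is an exact NE of the original EFG.*

*Remark 6.2.* No subproblem has to be solved accurately, no parameter tends to zero, and nothing is assumed about the set of NEs. All but $O(1/\varepsilon^2)$ iterates of the infinite run are $\varepsilon$-equilibria. The schedule differs from that of Anonymous (2026, Alg. 1), which shrinks $\mu$ and $\gamma$ and copies the final iterate of each epoch into the reference. The two reference rules agree when $T_u=\beta=1$.

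### 6.2. Average-Iterate Convergence

The same proof also bounds the gap of the average.

**Corollary 6.3.** *In the setting of Theorem 6.1, if $T_u$ divides $T$, then*
$$\operatorname{Gap}_\gamma\Big(\frac1T\sum_{t\le T}x^t\Big)\le\frac{DB+\mu\tau D^2/2}{T}.$$

## 7. Conclusions

RTPCFR⁺ needs no perturbation, and with a moving reference it converges to an exact NE of every zero-sum EFG with perfect recall. Both statements hold for any initialization and step size. Our linear rate is limited to a fixed reference, nonzero initial regrets and small step sizes. We do not treat discounting or alternating updates, and we report no experiments. Whether $\kappa$ can be made polynomial in the size of the game remains open.

## References

- Abe, K., Ariu, K., Sakamoto, M., Iwasaki, A. Adaptively perturbed mirror descent for learning in games. ICML, 2024.
- Anonymous. Refined last-iterate convergence analysis with optimism in solving extensive-form games. ICML submission, 2026.
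- Cai, Y., et al. Last-iterate convergence properties of regret-matching algorithms in games. ICLR, 2025.
- Fang, Z., et al. Rapid learning in constrained minimax games with negative momentum. arXiv:2501.00533, 2025.
- Farina, G., Kroer, C., Sandholm, T. Online convex optimization for sequential decision processes and extensive-form games. AAAI, 2019.
- Farina, G., Kroer, C., Sandholm, T. Faster game solving via predictive Blackwell approachability. AAAI, 2021.
- Farina, G., et al. Regret matching⁺: (In)stability and fast convergence in games. NeurIPS, 2023.
- Glaeser, G. Racine carrée d'une fonction différentiable. Ann. Inst. Fourier 13, 1963.
- Hardy, G. H., Littlewood, J. E. A maximal theorem with function-theoretic applications. Acta Math. 54, 1930.
- Lee, C.-W., Kroer, C., Luo, H. Last-iterate convergence in extensive-form games. NeurIPS, 2021.
- Li, B., Huang, L. Why last-iterate scale-invariant regret matching converges linearly? arXiv:2609.38162, 2026.
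- Liu, M., Ozdaglar, A., Yu, T., Zhang, K. The power of regularization in solving extensive-form games. ICLR, 2023.
- Meng, L., et al. Efficient last-iterate convergence in solving extensive-form games. NeurIPS, 2025.
- Nguyen, A. D., Anagnostides, I., Zhang, B. H., Sandholm, T. On the convergence of alternating regret matching algorithms. arXiv:2611.02521, 2026.
- Opial, Z. Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. AMS 73, 1967.
- Pérolat, J., et al. From Poincaré recurrence to convergence in imperfect information games. ICML, 2021.
- Rakhlin, A., Sridharan, K. Optimization, learning, and games with predictable sequences. NeurIPS, 2013.
- Ren, H., et al. Efficient last-iterate convergence in regret minimization via adaptive reward transformation. arXiv:2509.13653, 2025.
- Savcı, C. GARIP: A running-average moving reference for last-iterate self-play in two-player zero-sum games. arXiv:2606.22688, 2026.
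- Sullins, M., Kash, I. A. IR-PRM+ with previous-utility prediction: Constant regret and best-iterate convergence. arXiv:2610.19016, 2026.
- Tammelin, O. Solving large imperfect information games using CFR⁺. arXiv:1407.5042, 2014.
- Yu, H., Zhao, P. A simple and unified method for gradient-variation regret. arXiv:2610.26473, 2026.
- Zhang, B. H., Anagnostides, I., Sandholm, T. Scale-invariant regret matching and online learning with optimal convergence. arXiv:2510.04407, 2025.
- Zinkevich, M., Johanson, M., Bowling, M., Piccione, C. Regret minimization in games with incomplete information. NeurIPS, 2007.

## A. Auxiliary Results

For $y\in\mathcal X^\gamma$, put $\tilde y(I,a)=y(I,a)-\gamma y(p_I)$. The map $y\mapsto\tilde y$ is affine, with $\tilde y\ge0$, $\|\tilde y_I\|\le1$ and $\|\tilde y\|\le D$. If $\sigma$ generates $x$, then $\tilde x_I=(1-\alpha_I)x(p_I)\sigma_I$. Consequently, for $t\ge2$,
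$$\theta_I^t\text{ and }\tilde x_I^t\text{ are nonnegative multiples of }\sigma_I^t.\tag{8}$$

**Lemma A.1** (Regret decomposition; cf. Farina et al., 2019). *If $\sigma$ generates $x$ and $m$ is given by Eq. (2), then $\langle\ell,x-y\rangle=\langle m,\tilde y\rangle$ for all $y\in\mathcal X^\gamma$.*

*Proof.* Since $\langle\mathbf 1,\tilde y_I\rangle=(1-\alpha_I)y(p_I)$, we have $\langle m_I,\tilde y_I\rangle=\langle v_I,y_I\rangle-y(p_I)\langle v_I,\hat\sigma_I\rangle$. Summing over $I$ and using Eq. (2) gives
$$\langle m,\tilde y\rangle=-\langle\ell,y\rangle-\sum_{I:\,p_I=\emptyset}\langle v_I,\hat\sigma_I\rangle .$$
The left side vanishes at $y=x$. Subtracting that case proves the claim. ∎

Since $R^t\ge R^{t-1}+m^t$, both PCFR⁺ and CFR⁺ satisfy, for $s>t\ge0$,
$$\sum_{j=t+1}^s\langle\ell^j,x^j-y\rangle\le\langle R^s-R^t,\tilde y\rangle\le D\|R^s\| .\tag{9}$$

**Lemma A.2.** *For PCFR⁺ and $t\ge1$, we have $[m^t]^+\le|\theta^{t+1}-R^t|\le|m^t|$ coordinatewise. For each $I$,*
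$$-\|\theta_I^{t+1}-R_I^t\|^2\le\|R_I^{t+1}\|^2-\|R_I^t\|^2\le\|m_I^{t+1}-m_I^t\|^2-\|\theta_I^{t+1}-R_I^t\|^2 .\tag{10}$$

*Proof.* The first claim follows from $\theta^{t+1}-R^t=\max\{m^t,-R^t\}$. Write $R,R',\theta,m,m'$ for $R_I^t,R_I^{t+1},\theta_I^{t+1},m_I^t,m_I^{t+1}$. Since $\langle m',\theta\rangle=0$ and $R'\ge R+m'$,
$$\|R'\|^2\ge2\langle R',\theta\rangle-\|\theta\|^2\ge2\langle R,\theta\rangle-\|\theta\|^2=\|R\|^2-\|\theta-R\|^2 .$$
The upper bound is the usual optimistic estimate (Rakhlin & Sridharan, 2013). The two projections give $\langle R'-R-m',R'\rangle=0$ and $\langle R+m-\theta,R'-\theta\rangle\le0$. Therefore
$$\begin{aligned}\|R'\|^2-\|R\|^2+\|R'-R\|^2&=2\langle m',R'-\theta\rangle\\&\le\|m'-m\|^2+\|R'-\theta\|^2+2\langle\theta-R,R'-\theta\rangle\\&=\|m'-m\|^2+\|R'-R\|^2-\|\theta-R\|^2 .\qquad∎\end{aligned}$$

**Lemma A.3** (Hardy & Littlewood, 1930). *Let $\delta_1,\dots,\delta_T\ge0$ and $M_t=\max_{1\le k\le t}\frac1k\sum_{s=t-k+1}^t\delta_s$. Then $\sum_{t\le T}M_t^2\le4\sum_{t\le T}\delta_t^2$.*

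We also use the elementary implication
$$E\le a+a'\sqrt E\ \Longrightarrow\ E\le2a+a'^2 .\tag{11}$$

*Remark A.4.* Suppose $\theta_I^t\neq0$ for some $t\ge2$. Some action $a$ in its support has $m_I^t(a)\ge0$. Also $R_I^{t-1}(a)>0$, since otherwise $m_I^{t-1}(a)\le0$ and $\theta_I^t(a)=0$. Hence $\theta_I^{t+1}(a)>0$. So $\theta_I$ can vanish only on an initial segment of the run. The common convention of playing uniformly in that case can differ from ours only in the choice of $\sigma^2$, and not at all if $\sigma^1$ is uniform.

## B. Proof for the Loss-Variation Regret Bound

Consider Eq. (5) at one infoset, and drop the index $I$. The value vectors $v^1,v^2,\dots$ are arbitrary. Put $u^t=\langle v^t,\sigma^t\rangle$, so that $m^t=v^t-u^t\mathbf 1$, and put $v^0=0$, $u^0=0$. Let $\delta_t$ be the largest entry of $v^t-v^{t-1}$ minus its smallest entry, with $\delta_t=0$ for $t\le0$. Define $M_t$ as in Lemma A.3. Then $\sum_{s=t-k+1}^t\delta_s\le kM_t$ for every $k\ge1$.

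**Lemma B.1** (Payoff stability). *For every $t\ge1$, $\ |\langle v^t,\sigma^{t+1}-\sigma^t\rangle|\le7224\,nM_t$.*

The central estimate, Eq. (15), is modeled on Glaeser's (1963) inequality $f'^2\le2f\sup|f''|$ for nonnegative functions on the line.

*Proof.* **(I) The spread of the active actions.** Let
$$S_t=\operatorname{supp}R^{t-1}\cup\operatorname{supp}\sigma^t,\qquad q_t=\max_av^t(a)-\min_{a\in S_t}v^t(a).$$
If $a\notin S_t$ and $m^t(a)\le0$, then $a\notin S_{t+1}$. So every $a\in S_{t+1}\setminus S_t$ has $v^t(a)>u^t$. It follows that $u^t$ and all $v^t(a)$ with $a\in S_t\cup S_{t+1}$ lie in $[\max v^t-q_t,\max v^t]$. This gives
$$q_1\le\delta_1,\qquad q_{t+1}\le q_t+\delta_{t+1}.\tag{12}$$
It also gives $|m^t(a)|\le q_t$ on $S_t\cup S_{t+1}$. Since $R^{t-1}$, $R^t$ and $\theta^{t+1}$ vanish outside this set,
$$\|R^t-R^{t-1}\|_\infty\le q_t,\qquad\|\theta^{t+1}-R^t\|_\infty\le q_t .\tag{13}$$

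Let $a_t$ minimize $v^t$ over $S_t$. We claim that $R^{t-1}(a_t)>0$ whenever $t\ge2$ and $q_t>\delta_t$. Suppose $R^{t-1}(a_t)=0$. Then $m^{t-1}(a_t)\le0$, so $\theta^t(a_t)=0$, while $\sigma^t(a_t)>0$. Hence $\theta^t=0$, $\sigma^t=\sigma^{t-1}$ and $m^{t-1}\le0$. As $\langle m^{t-1},\sigma^{t-1}\rangle=0$, the action $a_t$ maximizes $v^{t-1}$. Thus $q_t\le\delta_t$, which proves the claim.

**(II) A large spread forces a large regret vector.** Put $\rho_s=\|R^s\|$ for $s\ge1$ and $\rho_s=0$ for $s\le0$. We show that for $t\ge1$ and $k\ge2$,
$$q_t\le3\Gamma+\frac{\rho_{t-k}+\rho_{t-1}}{k-1},\qquad\text{where }\Gamma=\sum_{s=t-k+1}^t\delta_s .\tag{14}$$
Assume $q_t>3\Gamma$. By Eq. (12), $t>k$, and $q_s>\delta_s$ for $t-k+2\le s\le t$. Let $\mathcal B$ consist of the actions $a_s$ for these $s$, and let $a^\star$ maximize $v^t$. For $a_s\in\mathcal B$ and $t-k+1\le j\le t$,
$$v^j(a^\star)-v^j(a_s)\ge v^t(a^\star)-v^t(a_s)-\Gamma\ge q_s-2\Gamma\ge q_t-3\Gamma .$$
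Define $\Psi_j=\max_{a\in\mathcal B}R^j(a)-R^j(a^\star)$. For $t-k+1\le j\le t-1$, the maximum is positive, because $R^j(a_{j+1})>0$ by (I). A maximizer $a$ therefore has $R^j(a)=R^{j-1}(a)+m^j(a)$, while $R^j(a^\star)\ge R^{j-1}(a^\star)+m^j(a^\star)$. Hence $\Psi_j\le\Psi_{j-1}-(q_t-3\Gamma)$. Summing over $j$ gives
$$(k-1)(q_t-3\Gamma)\le\Psi_{t-k}-\Psi_{t-1}\le\rho_{t-k}+\rho_{t-1},$$
which is Eq. (14).

**(III) Replacing past norms by the current norm.** Fix $t\ge2$. Write $M=M_t$, $Q=\max\{q_{t-1},q_t\}$ and $\Theta=\|\theta^{t+1}\|_1$. We show that
$$Q\le14kM+10\Theta/k\qquad\text{for every integer }k\ge258n .\tag{15}$$
Such a $k$ satisfies $\sqrt{nk}\le(k-1)/16$. For $j\ge0$, let $Y_j=\max\{\rho_s:t-jk\le s\le t\}$. By Eq. (14), every $s\ge1$ in $[t-jk,t]$ has
$$q_s\le Q_j:=3(j+1)kM+\frac{2Y_{j+1}}{k-1}.$$
By Eqs. (10) and (13), $\rho_s^2\le\rho_{s+1}^2+nq_s^2$ for $s\ge1$. Applying this at most $k$ times gives, for $j\ge1$,
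$$Y_j\le Y_{j-1}+\sqrt{nk}\,Q_j\le Y_{j-1}+\tfrac3{16}(j+1)k^2M+\tfrac18Y_{j+1}.$$
The sequence $Y_j$ is eventually constant, so $Z=\max_{j\ge0}2^{-j}Y_j$ is attained. If it is attained at $j=0$, then $Z=\rho_t$. Otherwise, divide the last inequality by $2^j$ and use $j+1\le2^j$ to get $Z\le\frac12Z+\frac3{16}k^2M+\frac14Z$. In both cases $Z\le\rho_t+\frac34k^2M$. Since $Y_2\le4Z$,
$$Q\le Q_1\le6kM+9Z/k\le13kM+9\rho_t/k .$$
Finally, $\rho_t\le\Theta+\sqrt n\,Q$ by Eq. (13), and $9\sqrt n/k\le1/14$. Rearranging gives Eq. (15).

**(IV) Conclusion.** Let $h=\langle v^t,\sigma^{t+1}-\sigma^t\rangle=\langle m^t,\sigma^{t+1}\rangle$. By (I), $|h|\le q_t$. This settles the case $t=1$ and the case $Q\le7224\,nM$.

In the remaining case $M>0$, since $Q\le tM$ by Eq. (12). Take $k=\lfloor Q/(28M)\rfloor$. Then $k\ge258n$ and $k\ge Q/(29M)$, so Eq. (15) yields $Q^2\le580\,\Theta M$. In particular $\Theta>0$, and $\Theta h=\langle m^t,\theta^{t+1}-\theta^t\rangle$. The vector $\theta^{t+1}-\theta^t$ is supported in $S_t\cup S_{t+1}$. By Eq. (13), its entries are at most $3Q$ in absolute value. Therefore $|h|\le3nQ^2/\Theta\le1740\,nM$. ∎

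***Proof of Theorem 5.6.*** For a scalar or vector sequence with $z^0=0$, define the seminorm
$$|z|_T=\Big(\sum_{t=1}^T\|z^t-z^{t-1}\|_\infty^2\Big)^{1/2}.$$
At any infoset,
$$u^t-u^{t-1}=\langle v^t-v^{t-1},\sigma^t\rangle+\langle v^{t-1},\sigma^t-\sigma^{t-1}\rangle,$$
where the last term is absent for $t=1$. Lemmas B.1 and A.3, together with $\delta_t\le2\|v^t-v^{t-1}\|_\infty$, give
$$|u_I|_T\le(1+4\cdot7224\,n)|v_I|_T\le K|v_I|_T .$$
The value that $J$ passes to its parent is $(1-\alpha_J)u_J+\gamma\langle v_J,\mathbf 1\rangle$. Its seminorm is at most $((1-\alpha_J)K+\alpha_J)|v_J|_T\le K|v_J|_T$. By Eq. (2),
$$|v_I|_T\le|\ell_I|_T+K\sum_a\sum_{J\in C(I,a)}|v_J|_T .$$
Unroll this recursion and use $|m_I|_T\le(1+K)|v_I|_T$ to obtain
$$\sum_I|m_I|_T\le(1+K)\frac{K^H-1}{K-1}\sum_J|\ell_J|_T\le2K^H\sqrt{|\mathcal I|V_T}.$$
Passing to Euclidean norms costs a factor $\sqrt n$, which proves Part 1.

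For Part 2, sum the upper bound of Eq. (10) over $I$ and $1\le t<T$. The left side of Part 2 is then at most
$$\big(\|R^0\|+\|m^1\|\big)^2+\sum_{t=2}^T\|m^t-m^{t-1}\|^2\le\big(\|R^0\|+\kappa\sqrt{V_T}\big)^2 .$$
Part 3 follows from Part 2 and Eq. (9). ∎

## C. Proof for the Last-Iterate Convergence without Perturbation

Write $\varepsilon_t=\|x^t-x^*\|$ and $E_T=\sum_{t\le T}\varepsilon_t^2$. By Eqs. (4) and (9), both algorithms satisfy
$$\mu E_T\le D\|R^T\| .\tag{16}$$
It remains to bound $\|R^T\|$ in terms of $\sqrt{E_T}$. Self-bounding arguments for regret norms also appear in Zhang et al. (2025) and Sullins & Kash (2026).

***Proof of Theorem 5.1.*** We have $\|\ell^1\|\le P+\mu D$, and $\|\ell^t-\ell^{t-1}\|\le(L+\mu)(\varepsilon_t+\varepsilon_{t-1})$ for $t\ge2$. Hence
$$\sqrt{V_T}\le P+\mu D+2(L+\mu)\sqrt{E_T}.\tag{17}$$
Theorem 5.6 and Eq. (16) give $\mu E_T\le D(b+2c\sqrt{E_T})$. Apply Eq. (11) and let $T\to\infty$. ∎

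For the next two proofs, let $\ell^*=F_r(x^*)$ and define the best-response values
$$v_I^*(a)=-\ell^*(I,a)+\sum_{J\in C(I,a)}\big((1-\alpha_J)\max v_J^*+\gamma\langle v_J^*,\mathbf 1\rangle\big).$$
Put $\Delta_I=(\max v_I^*)\mathbf 1-v_I^*\ge0$, $\ g_I^t=\langle\Delta_I,\sigma_I^t\rangle$ and $\xi_I^t=v_I^t-v_I^*$. Substituting into Eq. (2) gives
$$\xi_I^t(a)=(\ell^*-\ell^t)(I,a)+\sum_{J\in C(I,a)}\big(\langle\xi_J^t,\hat\sigma_J^t\rangle-(1-\alpha_J)g_J^t\big),\tag{18}$$
$$m_I^t+\Delta_I=\xi_I^t+\big(g_I^t-\langle\xi_I^t,\sigma_I^t\rangle\big)\mathbf 1 .\tag{19}$$

***Proof of Theorem 5.2.*** Here $C$ denotes constants independent of $T$. Fix an infoset and drop its index. Let $\Xi_T=\sum_{t\le T}\|\xi^t\|_\infty^2$ and $G_T=\sum_{t\le T}g^t$. We claim that
$$G_T+\|R^T\|^2\le C(1+\Xi_T).\tag{20}$$

**(I) Bounding the norm.** Following Meng et al. (2025), we shift by $\Delta$. For $t\ge2$ we have $\langle m^t,R^{t-1}\rangle=0$ and $\langle R^t-R^{t-1}-m^t,R^t\rangle=0$. Hence
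$$\|R^t+\Delta\|^2-\|R^{t-1}+\Delta\|^2=2\langle m^t+\Delta,R^t-R^{t-1}\rangle-\|R^t-R^{t-1}\|^2\le\|m^t+\Delta\|^2 .$$
By Eq. (19) and $0\le g^t\le\max\Delta$, it follows that $\|R^T\|^2\le C(1+G_T+\Xi_T)$. If $\Delta=0$, this proves the claim.

**(II) Bounding $G_T$.** Otherwise, let $\Delta_{\min}$ be the smallest positive entry of $\Delta$, and let $\mathcal O=\{a:\Delta(a)=0\}$. Fix $t\ge2$. The mass $\pi$ of $\sigma^t$ outside $\mathcal O$ is at most $g^t/\Delta_{\min}$. Let $w$ be $\sigma^t$ conditioned on $\mathcal O$, or any distribution on $\mathcal O$ if $\pi=1$. Then $\|w-\sigma^t\|_1=2\pi$, and Eq. (19) gives
$$\langle m^t,w\rangle\ge g^t-2\pi\|\xi^t\|_\infty\ge\frac{g^t}2-\frac{2\|\xi^t\|_\infty^2}{\Delta_{\min}}.$$
The restriction $R_{\mathcal O}^{t-1}$ is a nonnegative multiple of $w$, and $n^{-1/2}\le\|w\|\le1$. Therefore
$$\|R_{\mathcal O}^t\|\ge\frac{\langle R^{t-1}+m^t,w\rangle}{\|w\|}\ge\|R_{\mathcal O}^{t-1}\|+\frac{g^t}2-\frac{2\sqrt n\,\|\xi^t\|_\infty^2}{\Delta_{\min}}.$$
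Summing gives $G_T\le2\|R^T\|+C(1+\Xi_T)$. Together with (I) and Eq. (11), this proves Eq. (20).

**(III) Induction over the tree.** By Eq. (18), $\Xi_{I,T}\le C\big(E_T+\sum_J(\Xi_{J,T}+G_{J,T})\big)$, where $J$ ranges over the children of $I$. Induction from the leaves, using Eq. (20), gives $\Xi_{I,T}+G_{I,T}+\|R_I^T\|^2\le C(1+E_T)$ for all $I$. Eq. (16) becomes $\mu E_T\le C\sqrt{1+E_T}$, so $E_T$ is bounded. ∎

## D. Proof for the Last-Iterate Convergence Rates

***Proof of Theorem 5.4.*** Assume $\eta\le1$. Constants $C$ and implied constants are independent of $\eta$, $\sigma^1$ and $t$, except in the final sentence. By Theorem 5.1, Eq. (17) and Theorem 5.6, the quantities
$$\sum_t\varepsilon_t^2,\qquad\sum_t\|m^t-m^{t-1}\|^2,\qquad\sup_t\|R^t\|$$
are all $O(1/\eta)$. Also $\|\theta^{t+1}-R^t\|\le\|m^t\|=O(1)$, since the losses are bounded.

Let $z=\tilde x^*$, $\zeta_I=\|z_I\|$, $\mathcal I_+=\{I:\zeta_I>0\}$ and $\rho_I^t=\|R_I^t\|$. Define
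$$W_t=\sum_{I\in\mathcal I_+}\big(\zeta_I\rho_I^t-\langle R_I^t,z_I\rangle\big).$$
By Eqs. (4) and (9) and Cauchy–Schwarz, for $s>t$,
$$\mu\sum_{j=t+1}^s\varepsilon_j^2\le W_t+\sum_{I\in\mathcal I_+}\zeta_I(\rho_I^s-\rho_I^t).\tag{21}$$

The $I$-th term of $W_t$ equals $\frac12\zeta_I\rho_I^t\|R_I^t/\rho_I^t-z_I/\zeta_I\|^2$. For a vector $a\ne0$, a unit vector $w$ and $\lambda\ge0$, the triangle inequality gives $\|a/\|a\|-w\|\le2\|a-\lambda w\|/\|a\|$. Apply this with $w=\sigma_I^{t+1}/\|\sigma_I^{t+1}\|$ to $a=R_I^t$ and to $a=z_I$. By Eq. (8), whenever the norms $\rho_I^t$ are positive,
$$W_t\le C\sum_{I\in\mathcal I_+}\Big(\frac{\|\theta_I^{t+1}-R_I^t\|^2}{\rho_I^t}+\rho_I^t\,\varepsilon_{t+1}^2\Big).\tag{22}$$

**(I) The norms on $\mathcal I_+$ stay large.** Let $\omega=\min_I\|\hat\theta_I^0\|>0$ and $T_0=\lceil\eta^{-3/2}\rceil$. We have $\rho_I^1\ge\omega/\eta-O(1)$. By Eq. (10), $(\rho_I^t)^2$ falls by at most $O(1)$ per step. So for small $\eta$, $\rho_I^t\ge3\omega/(4\eta)$ for all $t\le T_0$.

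Some $t_0\in[1,T_0]$ has $\varepsilon_{t_0+1}^2=O(\eta^{1/2})$, and then $W_{t_0}=O(\eta^{-1/2})$ by Eq. (22). The upper bound in Eq. (10) gives $\rho_J^s-\rho_J^{t_0}\le O(\eta^{-1/2})$ for all $J$ and all $s>t_0$. The left side of Eq. (21) is nonnegative, so each $I\in\mathcal I_+$ has $\rho_I^s-\rho_I^{t_0}\ge-O(\eta^{-1/2})$. For small $\eta$ we conclude that
$$\rho_I^s\ge\frac{\omega}{2\eta}\qquad(I\in\mathcal I_+,\ s\ge t_0).$$

**(II) Suboptimal actions disappear in finite time.** By Theorem 5.6 and Lemma A.2, $[m^t]^+\to0$. Thus $\max v_I^t-\langle v_I^t,\sigma_I^t\rangle\to0$ at every infoset, reached or not. Since $\ell^t\to\ell^*$, induction from the leaves gives $v^t\to v^*$ and $m^t\to-\Delta$.

If $\Delta_I(a)>0$, it follows that $m_I^t(a)<0$ and $R_I^t(a)=\theta_I^{t+1}(a)=0$ for all large $t$. Then $\sigma_I^{t+1}(a)=0$. This also holds when $\theta_I^{t+1}=0$, because in that case $m_I^t\le0$, which forces $\sigma_I^t(a)=0$. So all $g_I^t$ eventually vanish. By Eqs. (18) and (19) and Lemma A.2, there is a time $t_1\ge t_0$ such that
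$$\|m^t+\Delta\|\le C\varepsilon_t,\qquad\|\theta^{t+1}-R^t\|\le C\varepsilon_t\qquad(t\ge t_1).$$

**(III) The tail sums contract.** Let $U_t=\sum_{s\ge t}\varepsilon_s^2$ and $t\ge t_1$. By (II), $\sum_{j>t}\|m^j-m^{j-1}\|^2\le CU_t$. By Eq. (10) and (I), $\rho_I^s-\rho_I^t\le C\eta U_t$ for $I\in\mathcal I_+$ and $s>t$. Letting $s\to\infty$ in Eq. (21) and using Eq. (22), we get
$$\mu(U_t-\varepsilon_t^2)\le C\eta U_t+\frac C\eta\varepsilon_{t+1}^2 .$$
Once $C\eta\le\mu/2$, this gives a constant $C'$ with
$$U_t\le\frac{C'}\eta(\varepsilon_t^2+\varepsilon_{t+1}^2)=\frac{C'}\eta(U_t-U_{t+2}).$$
Hence $U_{t+2}\le(1-\eta/C')U_t$ for $t\ge t_1$. Therefore $\varepsilon_t=O(e^{-\eta t/(4C')})$, with an implied constant that depends on the run. ∎

***Proof of Proposition 5.5.*** Take $\mathbf A=0$, a uniform reference and $\mu=1/(1-2\gamma)$, so that $x^*$ is uniform. Start both players identically. For one player, write $\sigma^t=(\frac12+z_t,\frac12-z_t)$ and $R^t=(s_t+p_t,s_t-p_t)$. Then $m^t=(2z_t^2-z_t,\,2z_t^2+z_t)$. Choose $z_1\in(0,1/20)$ and $R^0=\sigma^1/4$. While no coordinate is clipped,
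$$s_t=s_{t-1}+2z_t^2,\qquad p_t=p_{t-1}-z_t,\qquad z_{t+1}=\frac{p_t-z_t}{2s_t+4z_t^2}.$$

We show by induction that, as long as $|z_1|,\dots,|z_t|\le1/20$, we have $-p_t/z_t\in[0,1]$ and $-z_{t+1}/z_t\in[2,8]$. Initially $p_1=-\frac34z_1$. If $-p_t/z_t\in[0,1]$, then $|p_t|+|z_t|\le\frac1{10}<\frac18\le s_t$, so nothing is clipped. The earlier growth gives $\sum_{j\le t}z_j^2\le1/300$, so the denominator lies in $[\frac14,\frac12]$. Thus $-z_{t+1}/z_t\in[2,8]$, and $-p_{t+1}/z_{t+1}=1-p_t/z_{t+1}\in[0,1]$.

Hence there is a first $t$ with $|z_t|>1/20$, and it satisfies $8^{t-1}z_1>1/20$. For small $z_1$ this forces $t\ge T$. Finally, $\|x^t-x^*\|\ge(1-2\gamma)|z_t|$. ∎

## E. Proof for the Convergence with a Moving Reference

***Proof of Theorem 6.1 and Corollary 6.3.*** For $t$ in epoch $j$, let $e^t=x^t-r^{(j)}$, and let $\bar e_j$ be the mean of $e^t$ over the epoch. Then $r^{(j+1)}-r^{(j)}=\beta\bar e_j$ and $T_u\|\bar e_j\|^2\le\sum_{t\in\text{epoch }j}\|e^t\|^2$. In this section $E_T=\sum_{t\le T}\|e^t\|^2$, and $T$ is a multiple of $T_u$.

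**(I) Bounding the movement.** For any $y$, with sums taken over epoch $j$,
$$\begin{aligned}\sum_t\langle e^t,x^t-y\rangle&=\sum_t\|e^t\|^2+T_u\langle\bar e_j,r^{(j)}-y\rangle\\&=\sum_t\|e^t\|^2-\frac{\beta T_u}2\|\bar e_j\|^2+\frac\tau2\big(\|r^{(j+1)}-y\|^2-\|r^{(j)}-y\|^2\big)\\&\ge\frac12\sum_t\|e^t\|^2+\frac\tau2\big(\|r^{(j+1)}-y\|^2-\|r^{(j)}-y\|^2\big).\end{aligned}\tag{23}$$

The squared changes of the reference up to time $T$ sum to at most $E_T$, and $\sum_{t=2}^T\|e^t-e^{t-1}\|^2\le4E_T$. Hence $\sum_{t=2}^T\|x^t-x^{t-1}\|^2\le9E_T$. Since $\ell^t=F(x^t)+\mu e^t$,
$$\sqrt{V_T}\le P+\mu D+3(L+\mu)\sqrt{E_T}.$$
Sum Eq. (23) over the epochs and apply Part 3 of Theorem 5.6. For every $y\in\mathcal X^\gamma$,
$$\sum_{t\le T}\langle F(x^t),x^t-y\rangle+\frac\mu2E_T\le D\big(b+3c\sqrt{E_T}\big)+\frac{\mu\tau D^2}2 .\tag{24}$$
If $y$ is an NE, the first sum is nonnegative, so Eq. (11) gives $E_T\le\bar E$. Theorem 5.6 now yields
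$$\sup_t\|R^t\|\le B,\qquad\sum_t\|\theta^{t+1}-R^t\|^2\le B^2,\qquad\sum_t\|m^t-m^{t-1}\|^2<\infty .\tag{25}$$
Corollary 6.3 follows from Eq. (24), because $\langle F(x),x-y\rangle=\langle F(y),x-y\rangle$ is affine in $x$.

**(II) Bounding the gaps.** By Lemmas A.1 and A.2, for every $y\in\mathcal X^\gamma$,
$$\langle F(x^t),x^t-y\rangle=\langle m^t,\tilde y\rangle-\mu\langle e^t,x^t-y\rangle\le D\|\theta^{t+1}-R^t\|+\mu D\|e^t\| .$$
Minkowski's inequality and Eq. (25) give the stated bound on $\sum_t\operatorname{Gap}_\gamma(x^t)^2$. Since $e^t\to0$, every cluster point of $(r^{(j)})$ is an NE on $\mathcal X^\gamma$.

**(III) Uniqueness of the cluster point.** We adapt Opial's (1967) argument. By Eq. (10), the sequence $\|R_I^t\|^2-\sum_{s\le t}\|m_I^s-m_I^{s-1}\|^2$ is nonincreasing for $t\ge1$. With Eq. (25), this shows that $\|R_I^t\|$ converges for every $I$.

Let $(R,y)$ and $(R',y')$ be cluster points of the bounded sequence $(R^{jT_u},r^{(j)})$. Then $\|R_I\|=\|R_I'\|$ for every $I$. Since $y$ is an NE, Eqs. (9) and (23) show that
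$$\Phi_j=\langle R^{jT_u},\tilde y\rangle-\frac{\mu\tau}2\|r^{(j)}-y\|^2$$
is nondecreasing in $j$. It therefore has the same limit along both subsequences, which gives
$$\frac{\mu\tau}2\|y'-y\|^2=\langle R'-R,\tilde y\rangle .\tag{26}$$

For $t=jT_u+1$ with $j\ge1$, Eq. (8) gives $\langle\theta_I^t,\tilde x_I^t\rangle=\|\theta_I^t\|\,\|\tilde x_I^t\|$. Along the first subsequence, $\theta^t\to R$ by Eq. (25), and $x^t\to y$. Hence
$$\langle R_I,\tilde y_I\rangle=\|R_I\|\,\|\tilde y_I\|=\|R_I'\|\,\|\tilde y_I\|\ge\langle R_I',\tilde y_I\rangle .$$
The right side of Eq. (26) is thus nonpositive, so $y'=y$. The references converge to this NE, and since $e^t\to0$, so does the whole sequence $x^t$. ∎
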